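# Minimax Dynamic Regret of On-Policy Imitation Learning at Every Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-policy imitation learning, each policy is scored on the trajectories that it generates. Lee et al. (2018) proved that gradient methods have bounded dynamic regret when the sensitivity $\beta$ of the trajectory distribution is small relative to the strong convexity $\alpha$ and the conditioning $\alpha/\gamma$ of the loss. We remove the smallness condition and characterize the best regret available to any algorithm. Let $\lambda=\beta/\alpha$, and suppose that a stationary policy lies within distance $R$ of the initial one. For $\lambda\le1$, the minimax regret is exactly $\frac12(\gamma+2\beta+\beta^2/\alpha)R^2$ at every horizon $N$. For $\lambda>1$, it is $\frac\alpha2(\lambda-1/\lambda)^2R^2N$ plus a bounded term. The larger of these two expressions is asymptotically exact as $\lambda\downarrow1$, uniformly in $N$. We also show that DAgger converges at $\lambda=1$ with worst-case regret $\Theta(N/\log N)$. Discounting its data gives bounded regret for all $\lambda\le1$, in any norm, without smoothness or tuning.

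## 1 Introduction

A robot trained only on a supervisor's demonstrations may visit unfamiliar states once it acts alone. On-policy algorithms such as DAgger (Ross et al., 2011) respond by running the current policy $\theta_n$ and having the supervisor label the states it visits. The resulting loss $f_n$ depends on $\theta_n$. Lee et al. (2018) proposed measuring progress by the dynamic regret

$$R_D=\sum_{n=1}^N\Big(f_n(\theta_n)-\min_{\theta\in\Theta}f_n(\theta)\Big),$$

which is small when the policies are nearly optimal on their own distributions.

Their Theorems 3 and 4 give $R_D=O(1)$ and convergence for two gradient methods. The conditions are $2\lambda<\alpha/\gamma$ and $\lambda\log4<(\alpha/\gamma)^{3/2}$, respectively. Cheng et al. (2020) later reached all $\lambda<1$, with a bound that diverges as $\lambda\uparrow1$. These results do not say how much regret is necessary, or what remains possible when $\lambda>1$. We answer both questions in terms of two constants:

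$$A=\frac12\Big(\gamma+2\beta+\frac{\beta^2}{\alpha}\Big),\qquad B=\frac\alpha2\Big(\lambda-\frac1\lambda\Big)_+^2,$$

where $x_+=\max\{x,0\}$. Our contributions are the following.

1. We prove that the minimax regret is at least $\max\{A,BN\}R^2$. A new update attains this value exactly for $\lambda\le1$. For $\lambda>1$, the value is correct up to an additive $9AR^2$, and also up to a factor $1+O((\lambda-1)^{1/3})$.
2. We extend both gradient theorems of Lee et al. to all $\lambda\le1$, without their assumption of interior optima. A single gradient per rollout comes within a constant factor of the minimax regret at every $\lambda$.
3. We identify the regularization that attains the optimal regret per round for $\lambda>1$. It raises the strong convexity to $\lambda^2\alpha$.
4. We determine DAgger's rate up to absolute constants for all $\lambda\le1$, and give a parameter-free variant with bounded regret.

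## 2 Related Work

Cheng and Boots (2018) introduced the continuity condition used here. They proved that DAgger's regret in round $n$ is $O(n^{-2(1-\lambda)})$, showed that it can diverge for $\lambda>1$, and proposed regularization as a remedy. Their bound does not decay at $\lambda=1$. Our analysis of DAgger combines their recursion for the mean distance to past iterates with a second potential. Cheng et al. (2020, Propositions 7 and 8) obtained sublinear regret at $\lambda=1$ and bounded regret for mirror descent when $\lambda<1$. We borrow their device of comparing each round with a stationary policy.

The same structure appears in performative prediction (Perdomo et al., 2020). There, Khorsandi et al. (2025) study retraining on weighted combinations of past data. Anagnostides et al. (2026) prove PPAD-hardness and exponential query lower bounds slightly above $\lambda=1$. Farina and Perdomo (2026) need no sensitivity condition, but their guarantee concerns a mixture of models and does not bound $R_D$.

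The map $\theta\mapsto\arg\min f_\theta$ is $\lambda$-Lipschitz, so fixed-point methods also apply. For smooth losses with interior optima, the regret of a round is at most $\gamma/2$ times the squared residual. In that case, regret of order $\gamma R^2$ for $\lambda\le1$ already follows from known rates for the iteration of Halpern (1967); see Sabach and Shtern (2017) and Park and Ryu (2022). We do not claim that order of growth as new. The $1/\log n$ rate that we prove for DAgger parallels the bound of Cominetti et al. (2014) for Mann iterations.

For $\lambda>1$ on a domain of diameter $D$, Diakonikolas (2025) reaches residual $(\lambda-1)D$, and Bravo et al. (2026) reach $(1-1/\lambda)D$. The latter also optimize Halpern schemes in normed spaces using the distance to a fixed point. Converting residuals to regret brings in the factor $\gamma$. Our constant $B$ is free of $\gamma$ and is optimal among all algorithms. The factor $\lambda-1/\lambda$ is the formal limit of the residual formula that Park and Ryu proved for contractions.

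## 3 Preliminaries

Policies are indexed by a compact convex set $\Theta\subset\mathbb R^d$, with projection $P_\Theta$. The norm is Euclidean unless stated otherwise. We write $f_\theta(y)$ for the expected loss of policy $y$ on the trajectories of policy $\theta$. Gradients are taken in $y$. The learner starts from a given $\theta_1\in\Theta$. In round $n$ it rolls out $\theta_n$ and observes $f_n=f_{\theta_n}$ without sampling error, as in Lee et al. (2018).

For a function $h$ on $\Theta$, let $\mathcal E_h(x)=h(x)-\min_\Theta h$. If $h$ is $\alpha$-strongly convex with minimizer $m$, then

$$\mathcal E_h(x)\ge\tfrac\alpha2\|x-m\|^2.\tag{1}$$

The *gap* of a policy is $v(\theta)=\mathcal E_{f_\theta}(\theta)$. With $v_n=v(\theta_n)$, we have $R_D=\sum_{n\le N}v_n$. A policy is *stationary* if its gap is zero.

Finally, set

$$\mu=\alpha(\lambda^2-1)_+,\qquad\hat\alpha=\alpha+\mu.$$

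The losses *regularized at* $a\in\Theta$ are $\hat f_\theta(y)=f_\theta(y)+\frac\mu2\|y-a\|^2$, and $\hat v$ is their gap. Regret is always measured with the original losses.

## 4 On-Policy Algorithms

### 4.1 DAgger and Discounted DAgger

Put $h_1=f_1$ and $h_n=(1-w_n)h_{n-1}+w_nf_n$ for $n\ge2$. Play $\theta_{n+1}=\arg\min_\Theta h_n$. DAgger uses $w_n=1/n$. *Discounted DAgger* uses $w_n=1/2$.

### 4.2 Imitation Gradient and Multiple Imitation Gradient

Imitation Gradient obtains $\theta_{n+1}$ from $\theta_n$ by one application of $x\mapsto P_\Theta(x-\eta\nabla f_n(x))$. Multiple Imitation Gradient applies this map $K$ times.

### 4.3 Corrected Imitation Gradient

This update adjusts the gradient using one regularized fit to the latest rollout. Let $b=\min\{\alpha,\beta\}$, $c=\gamma+2b$ and $g_n=\nabla f_n(\theta_n)$. Compute

$$y_n=\arg\min_{y\in\mathbb R^d}\Big\{f_n(y)+\frac1{2c}\|g_n+b(\theta_n-y)\|^2\Big\},$$

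$$\theta_{n+1}=P_\Theta\Big(\theta_n-\frac{g_n+b(\theta_n-y_n)}{c}\Big).$$

The auxiliary point $y_n$ is never rolled out.

## 5 Main Results

We draw on the four assumptions of Lee et al. (2018), omitting their gradient bound. Throughout, $0<\alpha\le\gamma$ and $\beta>0$.

**Assumption 1 (Strong convexity).** Each $f_\theta$ is $\alpha$-strongly convex on $\Theta$.

**Assumption 2 (Smoothness).** Each $\nabla f_\theta$ is $\gamma$-Lipschitz on $\Theta$.

**Assumption 3 (Interior optimum).** The minimizer of each $f_\theta$ over $\Theta$ lies in the relative interior, and $\nabla f_\theta$ vanishes there.

**Assumption 4 (Distribution continuity).** For all $\theta,\theta',y\in\Theta$,
$$\|\nabla f_\theta(y)-\nabla f_{\theta'}(y)\|\le\beta\|\theta-\theta'\|.$$

Under Assumptions 1 and 4, the gap is continuous and Brouwer's theorem provides a stationary policy. Below, $\theta^\star$ is any stationary policy, $r_n=\|\theta_n-\theta^\star\|$, and $R\ge r_1$.

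### 5.1 The Minimax Regret

Call a problem *regular* if Assumptions 1–4 hold and each $f_\theta$ is $\alpha$-strongly convex and $\gamma$-smooth on all of $\mathbb R^d$, as in ridge regression. Define

$$V_N=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E[R_D].$$

The supremum is over regular problems, in any dimension and on any $\Theta$, that have a stationary policy within distance $R$ of $\theta_1$. Algorithms may randomize and may know $\Theta,\alpha,\beta,\gamma,R$ and $N$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $R>0$ and $N\ge1$,*

$$\max\{A,BN\}R^2\ \le\ V_N\ \le\ \Big(1+C(\lambda-1)_+^{1/3}\Big)\max\{A,BN\}R^2.$$

*Moreover, $V_N\le(BN+9A)R^2$. If $\lambda\le1$, Corrected Imitation Gradient attains $V_N=AR^2$ without knowing $R$ or $N$, and its iterates converge to a stationary policy.*

The quantity $AR^2$ is the worst-case gap of the first rollout alone. Thus, for $\lambda\le1$, an arbitrarily long run has the same worst-case cost as a single round. For $\lambda>1$, the optimal average regret tends to exactly $BR^2$. Just above the threshold, the two regimes meet at $N=A/B$.

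### 5.2 Imitation Gradient and Multiple Imitation Gradient

The remaining results require nothing of the losses outside $\Theta$. They bound $R_D-v_1$, since $v_1$ does not depend on the algorithm. Under Assumptions 1–4 we have $v_1\le AR^2$; see (3).

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold.*

*(a) Let $\lambda\le1$ and $\eta=1/(\gamma+\beta)$. Imitation Gradient satisfies*
$$R_D-v_1\le(\gamma+\beta)R^2.$$
*For every $K\ge1$, Multiple Imitation Gradient satisfies*
$$R_D-v_1\le5(\gamma+\beta)(1+\beta/\gamma)^{K-1}R^2.$$
*Both converge to a stationary policy.*

*(b) Let $\lambda>1$ and $\eta=1/(\gamma+\mu+\beta)$. Imitation Gradient, run on the losses regularized at $\theta_1$, satisfies*
$$R_D-v_1\le(BN+8A)R^2.$$

On regular problems, one gradient per round is therefore within a factor $3$ of optimal for $\lambda\le1$, and within a factor $10$ for $\lambda>1$.

### 5.3 DAgger

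**Theorem 3.** *Suppose Assumptions 1 and 4 hold for an arbitrary norm, with gradients measured in the dual norm. Let $\lambda\le1$. Then DAgger and Discounted DAgger both converge to a stationary policy, and the following hold.*

*(a) Discounted DAgger satisfies $R_D-v_1\le12\beta^2R^2/\alpha$.*

*(b) For $n\ge2$, DAgger satisfies*
$$v_n\le120\,\frac{\beta^2R^2}{\alpha}\,n^{-2(1-\lambda)}\Big((1-\lambda)^2+\frac1{\log n}\Big).$$

*(c) For each $N\ge2$, there is a regular problem in the Euclidean plane on which DAgger satisfies*
$$v_n\ge\frac1{40}\,\frac{\beta^2R^2}{\alpha}\,n^{-2(1-\lambda)}\Big((1-\lambda)^2+\frac1{\log N}\Big)\qquad(2\le n\le N).$$

At $\lambda=1$, DAgger's worst-case value of $R_D-v_1$ is thus $\Theta(\alpha R^2N/\log N)$. Changing only the weights on its data reduces this to $O(\alpha R^2)$.

## 6 Complete Proofs of the Upper Bounds

We begin with two lemmas. The first is a standard perturbation estimate and holds in any norm.

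**Lemma 1.** *Let $h$ be $\alpha$-strongly convex on $\Theta$, and let $\tilde h-h$ be $\ell$-Lipschitz. Then*
$$\sqrt{\mathcal E_{\tilde h}(x)}\le\sqrt{\mathcal E_h(x)}+\ell/\sqrt{2\alpha}.$$
*If $\tilde h$ is also $\alpha$-strongly convex, the two minimizers are within distance $\ell/\alpha$.*

*Proof.* Let $m$ minimize $h$. For $y\in\Theta$, (1) gives

$$\begin{aligned}\tilde h(x)-\tilde h(y)&\le\mathcal E_h(x)-\tfrac\alpha2\|y-m\|^2+\ell\|x-m\|+\ell\|y-m\|\\&\le\mathcal E_h(x)+\ell\sqrt{2\mathcal E_h(x)/\alpha}+\ell^2/(2\alpha).\end{aligned}$$

This is the first claim. If $\tilde m$ minimizes $\tilde h$, adding (1) for the two functions gives $\alpha\|m-\tilde m\|^2\le\ell\|m-\tilde m\|$. ∎

By Assumption 4, $f_\theta-f_{\theta'}$ is $\beta\|\theta-\theta'\|$-Lipschitz. Lemma 1 therefore yields

$$\mathcal E_{f_\theta}(\theta^\star)\le\frac{\beta^2}{2\alpha}\|\theta-\theta^\star\|^2.\tag{2}$$

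Under Assumption 3 we also have $\|\nabla f_\theta(\theta^\star)\|\le\beta\|\theta-\theta^\star\|$. Smoothness then gives

$$v_1=f_1(\theta_1)-f_1(\theta^\star)+\mathcal E_{f_1}(\theta^\star)\le\Big(\beta+\frac\gamma2+\frac{\beta^2}{2\alpha}\Big)R^2=AR^2.\tag{3}$$

The second lemma measures the cost of regularization. For $\lambda>1$, note that $\hat\alpha=\beta^2/\alpha$, $\beta/\hat\alpha=1/\lambda$ and $B=\mu^2/(2\hat\alpha)$.

**Lemma 2.** *Let $\lambda>1$, and suppose Assumptions 1 and 4 hold. Regularize at $a$ and put $r=\|a-\theta^\star\|$. The stationary policy $z$ of the regularized losses satisfies $\|z-a\|\le r$. For every $\theta\in\Theta$,*
$$\sqrt{v(\theta)}\le\sqrt{\hat v(\theta)}+\sqrt B\,r.$$

*Proof.* Translate so that $a=0$. Let $h=f_\theta$, and let $t$ minimize $\hat f_\theta$ over $\Theta$. Applying (1) to $\hat f_\theta$ shows that, for $y\in\Theta$,

$$h(t)-h(y)\le\tfrac\mu2(\|y\|^2-\|t\|^2)-\tfrac{\hat\alpha}2\|y-t\|^2=\mu\langle t,y-t\rangle-\tfrac\alpha2\|y-t\|^2.$$

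Maximizing over $y$ gives $\mathcal E_h(t)\le\mu^2\|t\|^2/(2\alpha)$. Taking $y=\theta^\star$ and using (2) gives

$$\mathcal E_h(t)\le\tfrac\mu2(r^2-\|t\|^2)+\tfrac{\hat\alpha}2\big(\|\theta-\theta^\star\|^2-\|t-\theta^\star\|^2\big).$$

For $\theta=t=z$, this proves $\|z\|\le r$.

For general $\theta$, average the two bounds with weights $\alpha/\hat\alpha$ and $\mu/\hat\alpha$:

$$\mathcal E_h(t)\le Br^2+\tfrac\mu2\big(\|\theta-\theta^\star\|^2-\|t-\theta^\star\|^2\big).$$

Since $v(\theta)=\hat v(\theta)+\frac\mu2(\|t\|^2-\|\theta\|^2)+\mathcal E_h(t)$, we obtain

$$v(\theta)\le\hat v(\theta)+Br^2+\mu\langle t-\theta,\theta^\star\rangle.$$

By (1), the last term is at most $\mu r\sqrt{2\hat v(\theta)/\hat\alpha}=2r\sqrt{B\hat v(\theta)}$. ∎

### 6.1 Proof of Theorem 2

*Part (a).* Let $h=f_n$ and $x^+=P_\Theta(x-\eta\nabla h(x))$, where $x\in\Theta$. For $u\in\Theta$, the projection satisfies
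$$\eta\langle\nabla h(x),x^+-u\rangle\le\langle x-x^+,x^+-u\rangle.$$
Combine this with smoothness and strong convexity at $x$. Since $1/\eta-\gamma=\beta$,

$$h(x^+)-h(u)+\tfrac\beta2\|x^+-x\|^2\le\frac{\|x-u\|^2-\|x^+-u\|^2}{2\eta}-\tfrac\alpha2\|x-u\|^2.$$

Taking $u=x$ shows that the step does not increase $h$. Define $Q(x)=\mathcal E_h(x^+)+\frac\beta2\|x^+-x\|^2$. Taking $u=\theta^\star$ and adding (2) gives

$$2\eta Q(x)\le(1-\eta\alpha)\|x-\theta^\star\|^2-\|x^+-\theta^\star\|^2+\eta\alpha\lambda^2r_n^2.\tag{4}$$

For Imitation Gradient, Lemma 1 and Cauchy–Schwarz give $v_{n+1}\le(1+\lambda)Q(\theta_n)\le2Q(\theta_n)$. Hence

$$\eta v_{n+1}\le\big(1-\eta\alpha(1-\lambda^2)\big)r_n^2-r_{n+1}^2.\tag{5}$$

Summing proves the first bound.

For Multiple Imitation Gradient, denote the inner iterates by $x_1=\theta_n,\dots,x_{K+1}=\theta_{n+1}$. Put $d_k=r_n^2-\|x_k-\theta^\star\|^2$, so $d_1=0$. As $\alpha\lambda^2\le\beta\le\alpha$, (4) implies $d_{k+1}\ge(1-\eta\beta)d_k+2\eta Q(x_k)$. Therefore

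$$r_n^2-r_{n+1}^2\ge2\eta(1-\eta\beta)^{K-1}Q(x_1).$$

Since $\mathcal E_h(x_{K+1})\le\mathcal E_h(x_2)$, (1) gives $\|x_{K+1}-x_2\|\le2\sqrt{2\mathcal E_h(x_2)/\alpha}$. Lemma 1 now yields

$$\sqrt{v_{n+1}}\le3\sqrt{\mathcal E_h(x_2)}+\sqrt{\beta/2}\,\|x_2-x_1\|\le\sqrt{10\,Q(x_1)}.$$

Summing, with $(1-\eta\beta)^{-1}=1+\beta/\gamma$, proves the second bound.

For both methods $v_n\to0$, so every cluster point is stationary. The distance to every stationary policy is nonincreasing. Applying this to a cluster point shows that the whole sequence converges.

*Part (b).* The regularized losses have constants $\hat\alpha$, $\beta$, $\gamma+\mu$, and $\hat\alpha(1-\lambda^{-2})=\mu$. Put $\rho_n=\|\theta_n-z\|$. Lemma 2 gives $\rho_1\le R$, and (5) becomes

$$\eta\hat v(\theta_{n+1})\le(1-\eta\mu)\rho_n^2-\rho_{n+1}^2\le2\rho_n(\rho_n-\rho_{n+1}).$$

Thus $\sum_n\hat v(\theta_{n+1})\le R^2/\eta$. Also $\rho_{n+1}\le(1-\eta\mu/2)\rho_n$, so $\sum_n\rho_n\le2R/(\eta\mu)$. By Cauchy–Schwarz,

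$$\sum_n\sqrt{\hat v(\theta_{n+1})}\le\frac{2R}{\eta\sqrt\mu}.$$

Square the inequality of Lemma 2, sum it, and use $B\le\mu/2$. This gives

$$R_D-v_1\le BNR^2+(1+2\sqrt2)R^2/\eta.$$

The result follows from $1/\eta\le2A$. ∎

### 6.2 Proof of the Upper Bounds in Theorem 1

The exact constant comes from a one-round inequality. Let $A_0=\frac12(c+b^2/\alpha)$. Then $A_0\le A$, with equality when $\lambda\le1$.

**Lemma 3.** *On a regular problem, Corrected Imitation Gradient satisfies*
$$v_n\le A_0(r_n^2-r_{n+1}^2)+\mu r_n^2.$$

*Proof.* Write $h=f_n$ and

$$x=\theta_n-\theta^\star,\qquad e=\nabla h(\theta^\star),\qquad w=\theta_n-y_n,\qquad\Delta=(g_n+bw)/c.$$

We have $\|e\|\le\beta\|x\|$, and optimality of $y_n$ means $\nabla h(y_n)=b\Delta$. For every $\lambda$, we also have $\beta^2-b^2=\alpha\mu=b\mu$.

Bound $h(\theta^\star+\Delta)$ below by strong convexity at $\theta_n$ and above by smoothness at $\theta^\star$:

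$$h(\theta_n)+\langle g_n,\Delta-x\rangle+\tfrac\alpha2\|x-\Delta\|^2\le h(\theta^\star)+\langle e,\Delta\rangle+\tfrac\gamma2\|\Delta\|^2.$$

Put $Z=\|x\|^2-\|x-\Delta\|^2$. By (2) and $\alpha\ge b^2/\alpha$,

$$v_n\le\langle g_n,x-\Delta\rangle+\langle e,\Delta\rangle+\tfrac\gamma2\|\Delta\|^2+\tfrac{b^2}{2\alpha}Z+\tfrac\mu2\|x\|^2.\tag{6}$$

The auxiliary fit controls the unknown vector $e$. Strong convexity between $\theta^\star$ and $y_n$ gives $\|e-b\Delta\|\ge b\|w-x\|$. Squaring and rearranging,

$$\begin{aligned}\langle e,\Delta\rangle&\le\tfrac\mu2\|x\|^2+\tfrac b2\|\Delta\|^2+b\langle w,x\rangle-\tfrac b2\|w\|^2\\&\le\tfrac\mu2\|x\|^2+b\|\Delta\|^2+b\langle w,x-\Delta\rangle.\end{aligned}$$

The second line adds $\frac b2\|w-\Delta\|^2$. Substitute this into (6) and use $g_n+bw=c\Delta$:

$$v_n\le c\langle\Delta,x-\Delta\rangle+\tfrac c2\|\Delta\|^2+\tfrac{b^2}{2\alpha}Z+\mu\|x\|^2=A_0Z+\mu r_n^2.$$

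Finally, the projection gives $r_{n+1}\le\|x-\Delta\|$. ∎

*Proof of the upper bounds.* If $\lambda\le1$, then $\mu=0$, and Lemma 3 telescopes to $R_D\le AR^2$. Convergence follows as in Section 6.1.

If $\lambda>1$, Theorem 2(b) and (3) give $V_N\le(BN+9A)R^2$. This also implies the multiplicative bound for $\lambda\ge2$.

It remains to prove the multiplicative bound for $\varepsilon=\lambda-1\in(0,1)$. Put $M=\max\{A,BN\}$, and let $C$ denote absolute constants. In this range,

$$2\alpha\le A_0\le M,\qquad\mu\le3\alpha\varepsilon,\qquad\hat\alpha\le4\alpha,\qquad\tfrac12\alpha\varepsilon^2\le B\le2\alpha\varepsilon^2.$$

We use two phases, and simply stop if the horizon is reached.

*Phase I: reach a small gap.* Run Corrected Imitation Gradient and let $m=\lceil\varepsilon^{-2/3}\rceil$. Lemma 3 gives $r_{n+1}^2\le(1+\mu/A_0)r_n^2$, and $\mu m/A_0\le3\varepsilon^{1/3}$. Hence $r_n^2\le\exp(3)R^2$ for $n\le m+1$. Set $\tilde R^2=(1+61\varepsilon^{1/3})R^2$. Summing Lemma 3,

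$$\sum_{n<k}v_n\le A_0(\tilde R^2-r_k^2)\qquad(k\le m+1).\tag{7}$$

Some $k\le m$ therefore has $v_k\le A_0\tilde R^2/m$. End the phase at the first such $k$. Put $a=\theta_k$ and $r=r_k$. Then $r\le\tilde R$ and $v(a)\le CM\varepsilon^{2/3}R^2$.

*Phase II: anchor there.* Regularize at $a$ and translate so that $a=0$. Starting from $x_0=0$, roll out

$$x_j=\arg\min_{y\in\Theta}\Big\{\hat f_{x_{j-1}}(y)+\frac{\hat\alpha}{j}\|y\|^2\Big\},\qquad j\ge1.$$

This is a Halpern-type scheme, and the induction below adapts that of Sabach and Shtern (2017). The $j$th objective is $\hat\alpha(j+2)/j$-strongly convex, and $\beta\le\hat\alpha$.

The point $z$ minimizes $\hat f_z(y)+\frac{\hat\alpha}j\|y-z\|^2$. Comparing minimizers by Lemma 1,

$$(j+2)\|x_j-z\|\le j\|x_{j-1}-z\|+2\|z\|.$$

By induction $\|x_j-z\|\le\|z\|$, so $\|x_j\|\le2r$.

Let $d_j=\|x_j-x_{j-1}\|$. For $j\ge2$, first-order optimality shows that $x_{j-1}$ minimizes

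$$\hat f_{x_{j-2}}(y)+\frac{\hat\alpha}j\|y\|^2+\frac{2\hat\alpha}{j(j-1)}\langle x_{j-1},y\rangle.$$

Lemma 1 therefore gives

$$(j+2)d_j\le jd_{j-1}+\frac{2\|x_{j-1}\|}{j-1}.$$

Induction with $\|x_{j-1}\|\le\sum_{i<j}d_i$ yields $d_j\le d_1$. Induction with $\|x_{j-1}\|\le2r$ yields $d_j\le12r/(j+1)$.

The point $x_j$ also minimizes $\hat f_{x_{j-1}}(y)+\frac{2\hat\alpha}j\langle x_j,y\rangle$. A third use of Lemma 1 gives

$$\sqrt{\hat v(x_j)}\le\sqrt{\hat\alpha/2}\,\big(d_j+2\|x_j\|/j\big)\le C\sqrt\alpha\,\min\{d_1,r/j\}.$$

Comparing the first objective at $x_1$ and at $0$ shows that $\hat\alpha d_1^2\le v(a)$. Also $\sum_j\min\{d_1,r/j\}^2\le2d_1r$, by comparison with an integral. Consequently,

$$\sum_j\hat v(x_j)\le C\alpha d_1r\le C\varepsilon^{1/3}MR^2.$$

Since $1+\log N\le\varepsilon^2N+2\log(1/\varepsilon)$, we also have

$$2\sqrt B\,r\sum_{j\le N}\sqrt{\hat v(x_j)}\le C\alpha\varepsilon(1+\log N)R^2\le C\varepsilon^{1/3}MR^2.$$

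By Lemma 2, Phase II costs at most $BNr^2+C\varepsilon^{1/3}MR^2$. Adding (7) and $v(a)$,

$$R_D\le A_0(\tilde R^2-r^2)+BNr^2+C\varepsilon^{1/3}MR^2\le M\tilde R^2+C\varepsilon^{1/3}MR^2.$$

This is the required bound. ∎

### 6.3 Proof of Theorem 3(a), (b) and Convergence

Let $S_n$ be the average of $\|\theta_{n+1}-\theta_m\|$ over $m\le n$, weighted as $f_m$ is weighted in $h_n$. Then $f_{n+1}-h_n$ is $\beta S_n$-Lipschitz. Lemma 1 gives

$$v_{n+1}\le\frac{\beta^2}{2\alpha}S_n^2,\qquad\|\theta_{n+2}-\theta_{n+1}\|\le\lambda w_{n+1}S_n.\tag{8}$$

The triangle inequality now recovers the recursion of Cheng and Boots (2018). For $n\ge2$,

$$S_n\le\|\theta_{n+1}-\theta_n\|+(1-w_n)S_{n-1}\le\big(1-(1-\lambda)w_n\big)S_{n-1}.\tag{9}$$

Our second potential is $p_n=\frac2\alpha\mathcal E_{h_n}(\theta^\star)$. By (1) and (2),

$$p_1\le R^2,\qquad r_{n+1}^2\le p_n,\qquad\tfrac2\alpha\mathcal E_{f_{n+1}}(\theta^\star)\le\lambda^2p_n.$$

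Expand $h_n(\theta^\star)-h_n(\theta_{n+1})$ and apply (1) to $h_{n-1}$. This gives

$$p_n\le\big(1-(1-\lambda^2)w_n\big)p_{n-1}-(1-w_n)\|\theta_{n+1}-\theta_n\|^2.\tag{10}$$

In particular, $p_n$ is nonincreasing and $r_n\le R$.

*Part (a).* With $w_n=1/2$, (10) and $\|\theta_2-\theta_1\|\le2R$ give $\sum_{n\ge1}\|\theta_{n+1}-\theta_n\|^2\le6R^2$. The first inequality of (9) and Minkowski's inequality give $\sum_nS_n^2\le24R^2$. Now apply (8).

*Part (b).* For $s\in[0,1]$, put $\Pi_n(s)=\prod_{k=2}^n(1-s/k)$. Since $(1-1/k)^s\le1-s/k\le(1+1/k)^{-s}$,

$$n^{-s}\le\Pi_n(s)\le2(n+1)^{-s}.\tag{11}$$

Let $\xi_n=\Pi_n(1-\lambda^2)$ and $q_n=p_n/\xi_n$. By (10), $q_n$ is nonincreasing. For $1\le m<n$,

$$nh_n=mh_m+\sum_{k=m}^{n-1}f_{k+1},\qquad n\xi_n=m\xi_m+\lambda^2\sum_{k=m}^{n-1}\xi_k.$$

The argument for (10), applied to this decomposition, gives

$$np_n+m\|\theta_{n+1}-\theta_{m+1}\|^2\le mp_m+\lambda^2\sum_{k=m}^{n-1}p_k\le n\xi_nq_m.$$

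It follows that

$$S_n\le\frac{2R}n+\sqrt{\xi_n}\,U_n,\qquad U_n=\sum_{m<n}\sqrt{\frac{q_m-q_n}{nm}}.$$

By Cauchy–Schwarz and $\sum_{m\le k}m^{-1/2}\le2\sqrt k$,

$$U_n^2\le2\sum_{m<n}\frac{q_m-q_n}{\sqrt{nm}}\le4\sum_{k<n}(q_k-q_{k+1})\sqrt{k/n}.$$

As $\sum_{n>k}n^{-3/2}\le2/\sqrt k$, we get $\sum_nU_n^2/n\le8R^2$. Using $\xi_n\ge1/n$,

$$\sum_n\frac{S_n^2}{n\xi_n}\le8R^2\sum_nn^{-2}+16R^2\le30R^2.\tag{12}$$

Put $\kappa=(1-\lambda)^2$. By (9), $S_n/\Pi_n(1-\lambda)$ is nonincreasing. By (11), $\Pi_m(1-\lambda)^2/\xi_m\ge\frac12m^{-\kappa}$. Hence (12) implies

$$S_n^2\sum_{m\le n}m^{-1-\kappa}\le60R^2\,\Pi_n(1-\lambda)^2\le240R^2(n+1)^{-2(1-\lambda)}.$$

With $L=\log(n+1)$, the sum on the left is at least $\int_0^Le^{-\kappa t}\,dt\ge1/(\kappa+1/L)$. Part (b) follows from (8).

*Convergence.* For both algorithms $S_n\to0$, so every cluster point is stationary. Take $\theta^\star$ to be a cluster point. The function $h_n-f_{\theta^\star}$ is $\beta(S_n+r_{n+1})$-Lipschitz, so Lemma 1 gives $p_n\le(S_n+r_{n+1})^2$. Thus $p_n\to0$ along a subsequence. Since $p_n$ is nonincreasing, $r_{n+1}^2\le p_n\to0$. ∎

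## 7 Systems That Attain the Lower Bounds

Each example is realized by a deterministic system with two control steps, in the manner of Cheng and Boots (2018). Policy $\theta$ always applies the control $\theta$, and the second state equals the first control. Policy $y$ is charged $f_s(y)$ at the second state $s$, up to normalization.

We will use one general observation. If $T$ is a $\lambda$-Lipschitz map of $\Theta$ into its interior, then

$$f_\theta(y)=\tfrac\alpha2\|y-T(\theta)\|^2\tag{13}$$

defines a regular problem. This loss is the squared error against the supervisor $T$.

### 7.1 A One-Sided Loss: $V_N\ge AR^2$

Let $\Theta=[-2(1+\lambda)R,\,2(1+\lambda)R]$ and $\theta_1=0$. Put $x(\theta)=\min\{(R-\theta)_+,2R\}$ and

$$f_\theta(y)=\tfrac\alpha2\big(y-R-\lambda x(\theta)\big)^2+\tfrac{\gamma-\alpha}2(R-y)_+^2.$$

This problem is regular. Each $f_\theta$ has minimum zero, attained at $R+\lambda x(\theta)$, and the policy $R$ is stationary. Moreover,

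$$v(\theta)\ge\Big(\tfrac\alpha2(1+\lambda)^2+\tfrac{\gamma-\alpha}2\Big)x(\theta)^2=Ax(\theta)^2.$$

Thus $v_1\ge AR^2$. Also $v(\theta)+v(-\theta)\ge2AR^2$ for every $\theta$. After a random reflection of the problem, the bound therefore holds even if the learner may choose its first policy. ∎

### 7.2 A Shear: $V_N\ge BNR^2$

Let $\lambda>1$ and fix $\delta\in(0,1/2)$. Put $s=\lambda-1/\lambda$ and $\sigma=(1-\delta)sR$. Choose integers $J\ge2^N/\delta$ and $k\ge8\delta^{-2}\log(N/\delta)$. With $\mathbb B_\rho$ the centered ball of radius $\rho$ in $\mathbb R^k$, set

$$\Theta=[-(2J+1)\sigma,(2J+1)\sigma]\times\mathbb B_{2R},\qquad\Theta'=[-2J\sigma,2J\sigma]\times\mathbb B_R,\qquad\theta_1=0.$$

Draw $a$ uniformly from $\{2\sigma,4\sigma,\dots,2J\sigma\}$. Independently, draw a uniform unit vector $u\in\mathbb R^k$. Use the losses (13), with

$$\varphi(y)=\min\{\sigma,\ s(R-\langle y,u\rangle)_+\},$$

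$$T(t,y)=P_{\Theta'}\Big(\operatorname{median}\{a,\ t-\varphi(y),\ t+\varphi(y)\},\ y\Big).$$

Between two inputs, the median changes by at most $|t-t'|+s\|y-y'\|$. The matrix $\left(\begin{smallmatrix}1&s\\0&1\end{smallmatrix}\right)$ has singular values $\lambda$ and $1/\lambda$, so $T$ is $\lambda$-Lipschitz. The point $(0,Ru)$ is stationary and lies at distance $R$ from $\theta_1$.

Condition on the algorithm's random seed. First consider the auxiliary run in which $\varphi$ is replaced by the constant $\sigma$. This run does not depend on $u$. A rollout $(t,y)$ with $|t-a|\ge\sigma$ has its first coordinate moved by exactly $\sigma$ toward $a$. Its gap is thus at least $\alpha\sigma^2/2$, and its feedback depends on $a$ only through the sign of $a-t$.

The possible sequences of signs generate fewer than $2^N$ candidate rollouts in $N$ rounds. Each candidate has $|t-a|<\sigma$ for at most one value of $a$. Hence, with probability at least $1-\delta$, all $N$ auxiliary rollouts satisfy $|t-a|\ge\sigma$.

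For fixed $y\in\mathbb B_{2R}$, the spherical cap bound (Ball, 1997) gives

$$\Pr\big(\langle y,u\rangle>\delta R\big)\le e^{-k\delta^2/8}\le\delta/N.$$

So, given $a$, with probability at least $1-\delta$ we have $\varphi(y)=\sigma$ at every auxiliary rollout. On this event, the true run and the auxiliary run coincide. Therefore

$$\mathbb E[R_D]\ge(1-2\delta)N\,\frac{\alpha\sigma^2}2=(1-2\delta)(1-\delta)^2BNR^2.$$

Some fixed $(a,u)$ attains at least this expectation. Letting $\delta\to0$ completes the proof of Theorem 1. ∎

### 7.3 A Slow Rotation: Proof of Theorem 3(c)

Let $\Theta$ be the disc of radius $2R$ in $\mathbb C$, let $\theta_1=R$, and let $P$ project onto the disc of radius $R$. Choose $\zeta=\lambda e^{i\phi}$ with $1-\cos\phi=1/(2\log N)$. Use (13) with $T=\zeta P$. The origin is stationary.

DAgger stays in the smaller disc and satisfies $\theta_{n+1}=(1-(1-\zeta)/n)\theta_n$. For $2\le n\le N$, (11) gives

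$$|\theta_n|^2\ge\lambda^2R^2\,\Pi_{n-1}(1-\operatorname{Re}\zeta)^2\ge e^{-1}\lambda^2R^2n^{-2(1-\lambda)}.$$

Considering $\lambda\ge1/2$ and $\lambda<1/2$ separately,

$$|1-\zeta|^2=(1-\lambda)^2+\frac\lambda{\log N}\ge\frac17\Big((1-\lambda)^2+\frac1{\log N}\Big).$$

The claim follows from $v_n=\frac\alpha2|1-\zeta|^2|\theta_n|^2$ and $14e<40$. ∎

## 8 Choosing the On-Policy Regularization

The adaptive rule of Lee et al. (2018) moves the strong convexity toward an estimate of $\lambda\alpha$, the boundary of stability. Theorem 2(b) uses the larger value $\lambda^2\alpha$. Two examples explain this choice.

Take (13) on the real line with $T(\theta)=R\pm\lambda(\theta-R)$. Add the penalty $\frac{\alpha\nu}2y^2$, where $\nu>\lambda-1$ ensures contraction. The regularized stationary policy has true gap

$$\frac{\alpha R^2}2\Big(\frac{\nu(\lambda\mp1)}{1+\nu\mp\lambda}\Big)^2.$$

For the upper signs this strictly decreases in $\nu$, and for the lower signs it strictly increases. Both values equal $BR^2$ at $\nu=\lambda^2-1$. Every other stabilizing weight thus does worse on one of the two examples.

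## 9 Discussion and Future Work

Two costs govern dynamic regret in this model: the first rollout, and a cost per round that appears exactly when $\lambda$ exceeds one. The larger of the two determines the minimax regret, exactly for $\lambda\le1$ and asymptotically as $N\to\infty$ or $\lambda\downarrow1$.

The results have several limits. We have not found the exact value of $V_N$ at fixed $N$ when $\lambda>1$. The lower bound in that regime uses dimension logarithmic in $N$ and diameter exponential in $N$, so it does not exclude better bounds that depend on either quantity. The exact constant $A$ is attained for losses defined on all of $\mathbb R^d$, and our update needs more feedback than one gradient.

Finally, all our guarantees assume exact losses, and the optimal regularization requires knowing $\alpha$ and $\beta$. It would be useful to match Theorem 2(b) while estimating these constants from finitely many trajectories.

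## References

- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- M. Bravo, R. Cominetti and J. Lee. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.
- C.-A. Cheng and B. Boots. Convergence of value aggregation for imitation learning. *AISTATS*, 2018.
- C.-A. Cheng, J. Lee, K. Goldberg and B. Boots. Online learning with continuous variations: Dynamic regret and reductions. *AISTATS*, 2020.
- R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199, 2014.
- J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.
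- G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
- B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73, 1967.
- P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien and G. Gidel. Tight lower bounds and improved convergence in performative prediction. *NeurIPS*, 2025.
- J. N. Lee, M. Laskey, A. K. Tanwani, A. Aswani and K. Goldberg. Dynamic regret convergence analysis and an adaptive regularization algorithm for on-policy robot imitation learning. arXiv:1811.02184, 2018.
- J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.
- S. Ross, G. J. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
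- S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27, 2017.
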